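# A DIRECT CONVERGENCE PROOF FOR ITERATED SMOOTHING IN ACCELERATED GRADIENT CONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we give a simpler proof of the convergence bound of Jensen, Østergaard and Jensen for iterated smoothing. The method minimizes a non-smooth max-type function by accelerated gradient steps while the smoothness parameter decreases quadratically. If a minimizer exists, the dual set is compact and convex, and the dual prox-function is strongly convex, then the best objective error after $k$ iterations is $\mathcal O(1/\log k)$. The original proof imports the Lipschitz continuity of the smoothed gradient and the one-step analysis of two accelerated methods. Our proof never uses the smoothed function. We add the optimality inequalities of the dual and primal steps, and their quadratic terms absorb the one remaining cross term. The argument is self-contained, treats both accelerated methods at once, and gives the full bound with a slightly better denominator.

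***Index Terms*—** convex optimization, first-order methods, variable smoothing, primal-dual analysis, convergence bounds.

## 1. INTRODUCTION

Smoothing is a standard way to make accelerated gradient methods applicable to non-smooth problems such as total variation denoising and $\ell_1$-norm minimization. The technique is due to Nesterov [1], who fixes the smoothness parameter in advance. Jensen, Østergaard and Jensen [2] instead let it decrease quadratically with the iteration counter, and proved convergence when the underlying method is either of two algorithms of Tseng [3].

Later work uses a parameter of order $1/k$. This leads to the rate $\mathcal O(\log k/k)$ [4, 5], and to $\mathcal O(1/k)$ for a quadratic prox-function [6]. These results concern other schedules, but their proofs follow the same plan as [2]. One shows that the approximation has a Lipschitz continuous gradient, applies the analysis of a smooth method to it, and converts the result back to the original objective.

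Primal-dual methods are analyzed differently. There one works with the bilinear form itself and absorbs a cross term by means of a condition on the product of the step sizes, see Chambolle and Pock [7], Chen, Lan and Ouyang [8], and the related scheme in [9]. We borrow this device. The idea of charging the smoothing error to a model of the original function is also known, from the inexact oracles of Devolder, Glineur and Nesterov [10].

In this paper, we observe that iterated smoothing satisfies the primal-dual product condition with equality in every iteration. Its convergence bound therefore follows by adding three one-line inequalities, and the passage to a smooth function and back can be dropped. We first fix the assumptions and recall the method and its bound. We then give the proof, which is contained in Sec. 4 and relies on no cited result. Finally, we discuss variations of the hypotheses and give an example on which the bound is asymptotically within a factor of two of the true error. Our contribution is the short route to the bound. The method and the bound belong to [2], and the elementary inequalities we use are classical.

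## 2. THE SMOOTHING FRAMEWORK

We study the problem

$$
\begin{array}{ll}\text{minimize} & f(x)=\displaystyle\max_{u\in Q_{\rm d}}u^TAx\\ \text{subject to} & x\in Q_{\rm p}\end{array}\tag{1}
$$

where $A\ne0$ is a matrix, $Q_{\rm p}$ is closed and convex, and $Q_{\rm d}$ is non-empty, compact and convex. We assume that (1) has a solution $x^*$. As in [1], the prox-function $d_{\rm d}$ is continuous, non-negative and $1$-strongly convex on $Q_{\rm d}$, and we set $\Delta_{\rm d}=\max_{u\in Q_{\rm d}}d_{\rm d}(u)$. The choice made in the simulations of [2] is $d_{\rm d}(u)=\frac12\|u\|_2^2$.

For $\mu>0$, let

$$
\tilde u_\mu(y)=\operatorname*{argmax}_{u\in Q_{\rm d}}\left\{u^TAy-\mu d_{\rm d}(u)\right\},
$$

and let $f_\mu(y)$ be the maximal value. The usual analysis starts from the bounds

$$
f_\mu\le f\le f_\mu+\mu\Delta_{\rm d}\tag{2}
$$

and from the theorem [1] that $f_\mu$ is convex and differentiable, with

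$$
\nabla f_\mu(y)=A^T\tilde u_\mu(y),\qquad \|\nabla f_\mu(y)-\nabla f_\mu(y')\|_2\le L_\mu\|y-y'\|_2,\qquad L_\mu=\frac{\|A\|_2^2}{\mu}.\tag{3}
$$

Neither (2) nor (3) is used in our proof.

The summary of [1] given in [2] displays only the condition $d_{\rm d}(u)\ge\frac12\|u-\hat u\|_2^2$ and then asserts (3). That condition alone does not imply (3), as $f(x)=|x|$ with $Q_{\rm d}=[-1,1]$ and $d_{\rm d}\equiv\frac12$ shows. We have therefore stated the strong convexity from [1] explicitly. In Sec. 5.1 we check that the same bound results if (3) is postulated instead.

## 3. ITERATED SMOOTHING

We write the method of [2] in a form that includes both underlying algorithms. The dual averaging and the stopping test are omitted, since they do not affect the iterates. The Euclidean projection onto a set $C$ is denoted by $P_C$.

---

Algorithm: **Smooth** [2]

Given $x^{(0)}$ and $\alpha>0$, set $z^{(0)}=x^{(0)}$ and $\beta=\|A\|_2^2/\alpha$

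Repeat for $j=0,1,2,\ldots$

$$
\begin{aligned}
\theta_j&=\tfrac{2}{j+2},\qquad \mu_j=\alpha\theta_j^2\\
y^{(j)}&=(1-\theta_j)x^{(j)}+\theta_jz^{(j)}\\
z^{(j+1)}&=P_{C_j}\!\left(z^{(j)}-\tfrac{\theta_j}{\beta}A^T\tilde u_{\mu_j}(y^{(j)})\right)\\
x^{(j+1)}&=(1-\theta_j)x^{(j)}+\theta_jz^{(j+1)}
\end{aligned}
$$

---

Since $\theta_j/\beta=1/(\theta_jL_{\mu_j})$, the choice $C_j=Q_{\rm p}$ is the algorithm displayed in [2], which is built on Algorithm 1 of [3]. The second choice is

$$
C_j=\{z:(1-\theta_j)x^{(j)}+\theta_jz\in Q_{\rm p}\}.
$$

The map $z\mapsto(1-\theta_j)x^{(j)}+\theta_jz$ scales all distances by $\theta_j$ and sends this set onto $Q_{\rm p}$. Hence the iteration becomes

$$
x^{(j+1)}=P_{Q_{\rm p}}\!\left(y^{(j)}-\tfrac{1}{L_{\mu_j}}A^T\tilde u_{\mu_j}(y^{(j)})\right),\qquad
y^{(j+1)}=x^{(j+1)}+\theta_{j+1}(\theta_j^{-1}-1)(x^{(j+1)}-x^{(j)}),
$$

which is Algorithm 2 of [3]. For both choices, $\theta_0=1$ and the convexity of $Q_{\rm p}$ show that $x^{(j)}\in Q_{\rm p}$ for $j\ge1$, and that every $C_j$ is a closed convex set containing $x^*$.

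The main result of [2, Sec. 4] is that, for every $\alpha>0$ and $k\ge2$,

$$
\min_{i=1,\ldots,k}\left\{f(x^{(i)})-f(x^*)\right\}\le\frac{B}{2\log_{\rm e}(k+1)-2},\tag{4}
$$

where

$$
B=\frac{\|A\|_2^2}{2\alpha}\|x^*-x^{(0)}\|_2^2+\alpha\Delta_{\rm d}\left(\frac23\pi^2-4\right).
$$

The derivation in [2] begins by quoting Tseng's one-step inequality for $f_{\mu_j}$. Written out in full, it requires the differentiability of $f_\mu$, the Lipschitz estimate in (3), the descent lemma, the gradient inequality for $f_\mu$, and the optimality inequality of the projection step for each algorithm. It then uses (2) to return to $f$. Of these ingredients, we keep only the optimality inequality.

## 4. A DIRECT PROOF

If $a$ minimizes a $\sigma$-strongly convex function $\phi$ over a convex set containing $b$, then

$$
\phi(a)+\tfrac\sigma2\|b-a\|_2^2\le\phi(b).\tag{5}
$$

Indeed, $\phi(a)\le\phi((1-t)a+tb)\le(1-t)\phi(a)+t\phi(b)-\frac\sigma2t(1-t)\|b-a\|_2^2$ for $0<t<1$. Subtract $\phi(a)$, divide by $t$ and let $t\to0$.

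Put $e_j=f(x^{(j)})-f(x^*)$ and $r_j=\frac\beta2\|x^*-z^{(j)}\|_2^2$. We fix an iteration $j$, drop its index, and mark the next iterate by $+$. Let $u=\tilde u_\mu(y)$ and $s=z^+-z$, so that $x^+=y+\theta s$. Choose $v\in Q_{\rm d}$ with $f(x^+)=v^TAx^+$. Then

$$
(v-u)^TAy\;\le\;\mu\Delta_{\rm d}-\tfrac\mu2\|v-u\|_2^2,\tag{6}
$$

$$
\theta u^TA(z^+-x^*)\;\le\;r-r^+-\tfrac\beta2\|s\|_2^2,\tag{7}
$$

$$
\theta(v-u)^TAs\;\le\;\tfrac\mu2\|v-u\|_2^2+\tfrac\beta2\|s\|_2^2.\tag{8}
$$

- For (6), apply (5) to $w\mapsto\mu d_{\rm d}(w)-w^TAy$ on $Q_{\rm d}$, with $a=u$ and $b=v$, and use $d_{\rm d}(v)-d_{\rm d}(u)\le\Delta_{\rm d}$.
- For (7), apply (5) to $w\mapsto\theta u^TAw+\frac\beta2\|w-z\|_2^2$ on $C$, with $a=z^+$ and $b=x^*$.
- For (8), use the Cauchy–Schwarz inequality, the identity $\theta\|A\|_2=\sqrt{\mu\beta}$, and $pq\le\frac12(p^2+q^2)$.

We now add (6)–(8). The squares on the right cancel, and the left sides sum to

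$$
(v-u)^TAx^++\theta u^TA(z^+-x^*)=f(x^+)-(1-\theta)u^TAx-\theta u^TAx^*.
$$

By the definition of $f$, we have $u^TAx\le f(x)$ and $u^TAx^*\le f(x^*)$. Therefore

$$
e_{j+1}\le(1-\theta_j)e_j+r_j-r_{j+1}+\alpha\Delta_{\rm d}\theta_j^2.\tag{9}
$$

It remains to sum (9) over $j=0,\ldots,k-1$, as in [2]. Since $\theta_0=1$, $r_k\ge0$ and $\sum_{j\ge0}\theta_j^2=4(\pi^2/6-1)$, this gives

$$
e_k+\sum_{j=1}^{k-1}\theta_je_j\le B.
$$

The weights on the left are positive, and their total is

$$
S_k=\sum_{j=0}^{k-1}\theta_j\ge\int_0^k\frac{2\,dt}{t+2}=2\log_{\rm e}(1+k/2).
$$

We conclude that, under the assumptions of Sec. 2, for either choice of $C_j$, every $\alpha>0$ and every $k\ge1$,

$$
\boxed{\;\min_{i=1,\ldots,k}\left\{f(x^{(i)})-f(x^*)\right\}\le\frac{B}{2\log_{\rm e}(1+k/2)}\;}\tag{10}
$$

For $k\ge2$ we have $2\log_{\rm e}(1+k/2)>2\log_{\rm e}(k+1)-2>0$, so (10) implies (4). ∎

## 5. VARIATIONS AND AN EXAMPLE

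The proof is now complete. In this section, we record how it responds to changes in the setting, and how much the bound can lose.

### 5.1. Other Updates and Hypotheses

Inequalities (6) and (8) enter the proof only through their sum,

$$
f(x^+)\le u^TAx^++\tfrac{L_\mu}{2}\|x^+-y\|_2^2+\mu\Delta_{\rm d}.\tag{11}
$$

This is the upper inequality of an inexact oracle in the sense of [10]. Its derivation applies to any point $x'$ in place of $x^+$, by taking $s=(x'-y)/\theta$ and choosing $v$ for $x'$.

*Optional steps.* It follows that (10) still holds if $x^+$ is replaced by any feasible point at which the right side of (11) is no larger. The projection set may also be cut down to any closed convex subset that contains $x^*$, since (7) needs nothing more. This covers the optional steps in the Euclidean versions of the algorithms of [3].

*Postulating smoothness.* Suppose that $d_{\rm d}\ge0$ is not assumed strongly convex, and that (3) is taken as a hypothesis on the segment from $y$ to $x^+$, as the derivation in [2] requires. Integrating the gradient along this segment gives

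$$
f_\mu(x^+)\le f_\mu(y)+u^TA(x^+-y)+\tfrac{L_\mu}2\|x^+-y\|_2^2.
$$

Together with $f_\mu(y)\le u^TAy$ and (2), this is (11). Hence (10) holds unchanged.

*No smoothness.* Suppose only that $d_{\rm d}$ is continuous and $d_{\rm d}(w)\ge\frac12\|w-\hat u\|_2^2$ on $Q_{\rm d}$, and let $u$ be any maximizer in the dual step. Then (3) may fail, and the derivation in [2] does not apply. We still have

$$
(v-u)^TAy\le\mu\big(d_{\rm d}(v)-d_{\rm d}(u)\big),\qquad \tfrac12\|v-u\|_2^2\le2d_{\rm d}(v)+2d_{\rm d}(u).
$$

Thus (6), and with it (10), holds with $4\Delta_{\rm d}$ in place of $\Delta_{\rm d}$. We do not claim that the factor $4$ is necessary.

### 5.2. A Scalar Example

Take $f(x)=|x|$ with $A=1$, $Q_{\rm p}=\mathbb R$, $Q_{\rm d}=[-1,1]$ and $d_{\rm d}(u)=u^2/2$. Fix $\alpha$ and $k$, and start at $x^{(0)}=2\alpha S_k$. Iteration $j$ moves $z$ by at most $\alpha\theta_j$, so $z^{(i)}\ge\alpha S_k$ for $i\le k$. Each $x^{(i)}$ is a convex combination of $z^{(0)},\ldots,z^{(i)}$, and therefore

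$$
\min_{i=1,\ldots,k}\left\{f(x^{(i)})-f(x^*)\right\}\ge\alpha S_k.
$$

Here $B=2\alpha S_k^2+\alpha(\pi^2/3-2)$. Since $S_k\sim2\log_{\rm e}k$, the right side of (10) is $(2+o(1))\,\alpha S_k$ as $k\to\infty$. As a guarantee over all starting points, (10) can thus be improved asymptotically by at most a factor of two. The starting point depends on $k$, so this is consistent with the much faster convergence observed on the imaging problems in [2].

## 6. CONCLUSIONS

We proved the convergence bound for iterated smoothing from two optimality inequalities and one application of the Cauchy–Schwarz inequality. Under the standard assumptions of the smoothing framework, the proof covers both accelerated methods considered in [2] and loses nothing in the constants. It uses no property of the smoothed function. The schedule $\mu_j=\alpha\theta_j^2$ serves two purposes: it lets a constant primal weight $\beta$ absorb the cross term, and it makes the remaining errors summable.
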